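# Scoring rules without normalizing constants: Möbius invariance on spheres and projective invariance on the two-sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth positive densities, we construct two strictly proper scoring rules that need no normalizing constant. The first is Möbius invariant, is defined on every sphere, and evaluates the density at two points at a time. The second is projectively invariant, is defined on the two-sphere, and uses three axes at a time. Under continuity and smoothness assumptions, neither number can be lowered, and the first rule is essentially the only one of its kind. For continuous rules on the two-sphere that use finitely many points, no other invariance group both contains the orthogonal group and moves the uniform distribution.

*Keywords:* Directional statistics; Equivariance; Normalizing constant; Proper scoring rule

## 1. Introduction

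Many models on the unit sphere $\mathbb S^p\subset\mathbb R^{p+1}$ specify a density $f$ only up to a constant that is hard to compute. Such a model can be fitted by minimizing $\sum_iS(Z_i,f)$, where $S$ is a strictly proper scoring rule that ignores constant factors in $f$.

Hyvärinen (2005) found a local rule of this kind, that is, one that uses only derivatives of $f$ at the observation. Parry et al. (2012) and Ehm and Gneiting (2012) developed the theory of local rules, and Mardia et al. (2016) carried Hyvärinen's rule to manifolds. Takasu et al. (2018) gave a class of local rules on spheres that are strictly proper, free of the normalizing constant, and orthogonally invariant.

The last property is much weaker than what the likelihood offers, and directional statistics uses two larger groups. The Möbius group generates the spherical Cauchy family (Kato and McCullagh, 2020). The projective group, which describes how directions respond to a linear change of coordinates, generates the angular central Gaussian family (Tyler, 1987). Can a rule be invariant under these groups and still avoid the normalizing constant?

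A continuous local rule cannot. We therefore consider *$m$-point* rules, which are expectations of a function of $f$ and its derivatives at the observation and at $m-1$ random points. Unlike the log score, they can be estimated without bias from a fixed number of evaluations of the unnormalized density. For smooth positive densities we obtain three results.

First, there is a Möbius-invariant two-point rule on every sphere (Theorem 1), and a projectively invariant rule on $\mathbb S^2$ that uses three axes (Theorem 2). Second, among continuous two-point rules with smooth integrands, the Möbius rule is essentially unique, and no strictly proper rule for axial data is projectively invariant when $p\ge2$ (Theorem 3). Third, for $p\geq2$ and continuous $m$-point rules, no other invariance group both contains the orthogonal group and moves the uniform distribution (Theorem 4). The existence of a projectively invariant rule for $p\ge3$ is left open.

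Several ingredients come from earlier work. The Möbius rule is the minimum probability flow objective of Sohl-Dickstein et al. (2011) with a singular weight. Its entropy is, up to a constant factor, the energy in Beckner's (1997) logarithmic Sobolev inequality, whose conformal behavior is known (Frank et al., 2020, Lemma 2). Theorem 1 combines these two facts, and the main contributions are Theorems 2 and 3. Theorem 2 uses the classical Lebedev–Milin functional (see Osgood et al., 1988) and a trilinear form with kernel $\det^{-2}$. Gressman et al. (2016) studied the boundedness of a form with kernel $\det^{-1}$. Kanamori and Fujisawa (2014) characterized affine invariant composite scores, but those that ignore constant factors depend on $\int f^{1+\gamma}$ in a non-polynomial way. Nagai and Yano (2026) give a recent general construction of rules for unnormalized models from pointwise concave functions. The propriety of our projective rule has a different source.

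## 2. Preparation

Let $\mu$ be the uniform probability measure on $\mathbb S^p$, and let $\mathcal F$ be the set of positive $C^\infty$ functions, with the $C^\infty$ topology. A scoring rule is a map $S:\mathbb S^p\times\mathcal F\to\mathbb R$, and continuity means joint continuity. An *axial* rule is defined in the same way on the space of axes $\mathbb P^p=\mathbb S^p/\pm$, whose functions are the even functions on $\mathbb S^p$. All definitions apply to both spaces.

**Definition 1** (*Homogeneity and propriety*). A rule is homogeneous if $S(z,\lambda f)=S(z,f)$ for all $\lambda>0$. Its entropy is $H(f)=\int fS(\cdot,f)\,d\mu$. A homogeneous rule is proper if $\int fS(\cdot,g)\,d\mu\ge H(f)$ for all $f,g$, and strictly proper if equality holds only for $g\propto f$.

The jet $j^kf(z)$ consists of $z$ and the derivatives of $f$ at $z$ of orders $0,\dots,k$.

**Definition 2** (*$m$-point rule*). A rule is $m$-point if, for some $k$ and $s$,
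$$S(z,f)=\mathrm E\,s\big(j^kf(z),j^kf(Y_1),\dots,j^kf(Y_{m-1})\big),$$
where the expectation converges absolutely and the law of $(Y_i)$ depends only on $z$. A two-point rule is *smooth* if $Y_1\sim\mu$ and $s$ is $C^\infty$ wherever $Y_1\ne z$.

One-point rules are the local rules. The log score $-\log f(z)+\log\int f\,d\mu$ is not $m$-point for any $m$. Indeed, the $m$th mixed difference of an $m$-point rule vanishes for perturbations of $f$ with disjoint supports avoiding $z$, because the $Y_i$ miss one of the supports.

For a diffeomorphism $T$ with Jacobian $J_T>0$ relative to $\mu$, put $T^*f=(f\circ T)J_T$ and $T_*=(T^{-1})^*$.

**Definition 3** (*Invariance*). A rule is invariant under $T$ if
$$S(z,T^*f)=S(Tz,f)+c_T(z)$$
for a function $c_T$ that does not depend on $f$.

Invariance makes the minimum score estimator equivariant. The log score has $c_T=-\log J_T$.

The *projective group* consists of the maps $z\mapsto Az/\|Az\|$ with $A$ invertible. The *Möbius group* is generated by $O(p+1)$ and the dilations $x\mapsto rx$ of stereographic coordinates. Its elements satisfy
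$$\|Tz-Ty\|^p=\{J_T(z)J_T(y)\}^{1/2}\|z-y\|^p.\tag{1}$$

Two consequences of the definitions will be needed. First, propriety places $H(g)-H(f)$ between $\int(g-f)S(\cdot,g)\,d\mu$ and $\int(g-f)S(\cdot,f)\,d\mu$. For a continuous proper rule and a smooth curve $f_t$, it follows that
$$\frac{d}{dt}H(f_t)=\int\dot f_t\,S(\cdot,f_t)\,d\mu.\tag{2}$$
Second, invariance gives
$$c_{TW}=c_T\circ W+c_W,\qquad H(T_*g)=H(g)-\int g\,c_T\,d\mu.\tag{3}$$
Subtracting a function of $z$, we may arrange that $S(\cdot,1)=0$. Then $c_T=0$ for orthogonal $T$.

## 3. Proposed scoring rules

Let $\omega_p$ be the area of $\mathbb S^p$, with $\omega_0=2$, and let $\kappa_p=p\,\omega_p/\omega_{p-1}$. Define
$$S_M(z,f)=\kappa_p\int\left(\sqrt{\frac{f(y)}{f(z)}}-1\right)\frac{d\mu(y)}{\|z-y\|^p}.$$

**Theorem 1.** *For $p\ge1$, $S_M$ is a continuous, homogeneous, strictly proper, smooth two-point rule. For every Möbius transformation $T$, it satisfies*
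$$S(z,T^*f)=S(Tz,f)-\log J_T(z).\tag{4}$$

**Proof.** The integrand is $O(\|z-y\|^{1-p})$, locally uniformly in $f$, which gives convergence and continuity. With $u=\sqrt f$ and $v=\sqrt g$, symmetrization yields
$$\int fS_M(\cdot,g)\,d\mu-H(f)=\frac{\kappa_p}2\iint\left(\frac{u(z)}{v(z)}-\frac{u(y)}{v(y)}\right)^2\frac{v(z)v(y)}{\|z-y\|^p}\,d\mu(z)\,d\mu(y).$$
This proves strict propriety.

For a constant $C$ depending only on $p$,
$$S_M(z,f)=\lim_{\varepsilon\to0}\left\{\kappa_p\int_{\|y-z\|>\varepsilon}\sqrt{\frac{f(y)}{f(z)}}\,\frac{d\mu(y)}{\|z-y\|^p}+p\log\varepsilon\right\}+C.$$
By (1), the substitution $y'=Ty$ turns the integral for $(z,T^*f)$ into the integral for $(Tz,f)$, with the cutoff at distance $\varepsilon J_T(z)^{1/p}(1+O(\varepsilon))$. This gives (4). ∎

Now let $p=2$. Given $z$, choose an orthonormal basis $e_1,e_2$ of $z^\perp$, and put
$$e(\varphi)=e_1\cos\varphi+e_2\sin\varphi,\qquad y(t,\varphi)=z\cos t+e(\varphi)\sin t.$$
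For an even smooth function $u$, let
$$U_zu(\varphi)=\int_0^\pi\frac{u(y(t,\varphi))-u(z)}{\sin t}\,dt.$$
Because $u$ is even, the integrand is smooth and $U_zu$ is $\pi$-periodic. For $\pi$-periodic functions, write $\widehat V(n)=\pi^{-1}\int_0^\pi Ve^{-2in\varphi}d\varphi$ and
$$B(V,W)=\frac12\sum_{n\in\mathbb Z}|n|\,\widehat V(n)\widehat W(-n),\qquad L(V)=\widehat V(0)+B(V,V).$$
Here $L$ is the Lebedev–Milin functional. For even $f$, define
$$S_P(z,f)=L\!\left(\frac{U_zu}{u(z)}\right),\qquad u=f^{1/3}.$$
The value does not depend on the basis. The next theorem is our main construction.

**Theorem 2.** *On $\mathbb S^2$, $S_P$ is a continuous, homogeneous, strictly proper, three-point axial rule, and it satisfies (4) for every projective transformation $T$. For general $f\in\mathcal F$, let $\bar f(z)=\{f(z)+f(-z)\}/2$. Then*
$$S_P(z,\bar f)-\log\{f(z)/\bar f(z)\}\tag{5}$$
*is a six-point rule with all the other properties just listed.*

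The proof rests on a symmetry that the definition does not display. For even smooth $u,v,w$, put
$$Q_z(u,v)=\tfrac12\big\{u(z)\widehat{U_zv}(0)+v(z)\widehat{U_zu}(0)\big\}+B(U_zu,U_zv),$$
$$\Lambda(w,u,v)=\int w(z)\,Q_z(u,v)\,d\mu(z).$$

**Lemma 1.** *The form $\Lambda$ is symmetric in its three arguments.*

**Proof.** For real $\varepsilon>2$, consider the symmetric form
$$I_\varepsilon=\iiint w(z)u(x)v(y)\,|\det(z,x,y)|^{\varepsilon-2}\,d\mu(x)\,d\mu(y)\,d\mu(z).$$
Fix $z$ and use the coordinates $(t,\varphi)$ and $(t',\varphi')$ in $(0,\pi)^2$ for the other two axes. Then $d\mu=(2\pi)^{-1}\sin t\,dt\,d\varphi$ and $|\det|=\sin t\sin t'\,|\sin(\varphi-\varphi')|$. Integration in $t$ produces $b\,u(z)+U_z^\varepsilon u(\varphi)$, where
$$b=\frac{\sqrt\pi\,\Gamma(\varepsilon/2)}{\Gamma((1+\varepsilon)/2)},\qquad U_z^\varepsilon u(\varphi)=\int_0^\pi\{u(y(t,\varphi))-u(z)\}(\sin t)^{\varepsilon-1}dt.$$

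Let $\gamma\rho_{|n|}$, with $\rho_0=1$, be the Fourier coefficients of $|\sin\varphi|^{\varepsilon-2}$. Integrating the derivative of $(\sin\varphi)^{\varepsilon-1}\cos(2n+1)\varphi$ over $(0,\pi)$ gives a recursion with solution
$$\rho_n=\prod_{j=0}^{n-1}\frac{j+1-\varepsilon/2}{j+\varepsilon/2}.$$
Hence the symmetric form $\varepsilon I_\varepsilon/\gamma-(\varepsilon b^2/4)\int wuv\,d\mu$ equals
$$\frac14\int w\Big[\varepsilon b\big\{u\,\widehat{U_z^\varepsilon v}(0)+v\,\widehat{U_z^\varepsilon u}(0)\big\}+\sum_{n\in\mathbb Z}\varepsilon\rho_{|n|}\,\widehat{U_z^\varepsilon u}(n)\,\widehat{U_z^\varepsilon v}(-n)\Big]d\mu(z).\tag{6}$$

The factors $\varepsilon b$ and $\varepsilon\rho_n$ and the Fourier coefficients in (6) are analytic on $\operatorname{Re}\varepsilon>-1$. Locally uniformly in $\varepsilon$, the factors $\varepsilon\rho_n$ grow at most polynomially in $n$, while the Fourier coefficients decay faster than any power, uniformly in $z$. So (6) is analytic on this half-plane, and it is symmetric there by the identity theorem. At $\varepsilon=0$ we have $\varepsilon b=2$ and $\varepsilon\rho_n=2n$, so (6) equals $\Lambda(w,u,v)$. ∎

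**Proof of Theorem 2.** *Propriety.* Since $Q_z(u,u)=u(z)^2S_P(z,u^3)$, we have $H(u^3)=\Lambda(u,u,u)$. Given even $f$ and $g$, put
$$f_\tau=g+\tau(f-g),\qquad u=f_\tau^{1/3},\qquad h=(f-g)/f_\tau\qquad(0\le\tau\le1).$$
Then $\dot u=uh/3$ and $\ddot u=-2uh^2/9$. Lemma 1 gives
$$\frac{d}{d\tau}H(f_\tau)=\Lambda(uh,u,u)=\int(f-g)S_P(\cdot,f_\tau)\,d\mu,$$
$$\frac{d^2}{d\tau^2}H(f_\tau)=-\frac23\big\{\Lambda(uh^2,u,u)-\Lambda(u,uh,uh)\big\}.$$

Let $v_z=uh-h(z)u$. By bilinearity,
$$\int u(z)Q_z(v_z,v_z)\,d\mu(z)=\Lambda(u,uh,uh)-2\Lambda(uh,uh,u)+\Lambda(uh^2,u,u).$$
By Lemma 1, this is the expression in braces above. Since $v_z(z)=0$, only the term $B$ survives in $Q_z(v_z,v_z)$. Therefore
$$\frac{d^2}{d\tau^2}H(f_\tau)=-\frac23\int u(z)\,B(U_zv_z,U_zv_z)\,d\mu(z)\le0.\tag{7}$$
Thus $H(f)\le H(g)+\int(f-g)S_P(\cdot,g)\,d\mu=\int fS_P(\cdot,g)\,d\mu$.

*Strictness.* If equality holds, then (7) vanishes, so $U_zv_z$ is a constant $c(z)$ for each $z$. For every great circle $C$ through $z$, this means that
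$$c(z)=\frac12\int_C\frac{u(y)\{h(y)-h(z)\}}{\|y\times z\|}\,dy.$$
Multiply by $u(z)$ and integrate over $z\in C$. The resulting integrand is bounded and antisymmetric, so $\int_Cuc=0$. By Funk's (1913) theorem, a continuous even function with zero integral over every great circle vanishes. Hence $c=0$. Taking $z$ to be a maximum point of $h$ shows that $h$ is constant on every great circle through $z$. Thus $f\propto g$.

*Invariance.* Let $Tz=Az/\|Az\|$ with $|\det A|=1$, so that $J_T(z)=\|Az\|^{-3}$. Extend $u=f^{1/3}$ to $\mathbb R^3\setminus\{0\}$ by $u(\lambda y)=u(y)/|\lambda|$. Then $(T^*f)^{1/3}=u\circ A$. The substitution $s=\tan t$ shows that $U_zu(\varphi)/u(z)=V(z,e(\varphi))$, where
$$V(z,e)=\lim_{\varepsilon\to0}\left\{\int_{|s|>\varepsilon}\frac{u(z+se)}{u(z)}\,\frac{ds}{|s|}-2\log\frac2\varepsilon\right\}.$$
This formula makes sense for any linearly independent $z$ and $e$. The substitution $s'=\beta s/(\alpha+\eta s)$ gives
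$$V(\alpha z,\beta e+\eta z)=V(z,e)-2\log|\beta/\alpha|.$$

Choose bases at $z$ and $Tz$ in which the differential $D$ of $T$ is diagonal with positive entries $d_1,d_2$. Let $\psi(\varphi)$ be the angle of $De(\varphi)$, so that $\psi'=J_T(z)/\|De\|^2$. Let $V_0=U_{Tz}u/u(Tz)$. Then $S_P(z,T^*f)$ is the value of $L$ at
$$V(Az,Ae)=V_0\circ\psi-2\log\|De\|=V_0\circ\psi+\log\psi'-\log J_T(z).$$

It remains to check the classical identity $L(V_0\circ\psi+\ell)=L(V_0)$, where $\ell=\log\psi'$. With $\rho=(d_2-d_1)/(d_1+d_2)$, we have $e^{2i\psi}=(e^{2i\varphi}-\rho)/(1-\rho e^{2i\varphi})$. Therefore
$$\widehat{\psi'}(n)=\rho^{|n|},\qquad\widehat\ell(0)=\log(1-\rho^2),\qquad\widehat\ell(n)=\rho^{|n|}/|n|\quad(n\ne0).$$
It follows that $L(\ell)=0$ and that, for $W=V_0\circ\psi$,
$$\widehat W(0)+2B(W,\ell)=\frac1\pi\int_0^\pi W\psi'\,d\varphi=\widehat{V_0}(0).$$
Finally, $B(W,W)=B(V_0,V_0)$, because $B$ is a multiple of the conformally invariant Dirichlet integral of the harmonic extension to the disc. Adding these three equalities proves the identity, and hence (4).

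*Three points.* Let $(t_i,\varphi_i)$, $i=1,2$, be independent and uniform on $(0,\pi)^2$. Put $Y_i=y(t_i,\varphi_i)$ and $N_i=e'(\varphi_i)^\top\nabla u(Y_i)/u(z)$. Differentiating $U_zu$ in $\varphi$ and using $-\log|2\sin\varphi|=\sum_{n\ge1}n^{-1}\cos2n\varphi$, we obtain
$$S_P(z,f)=\mathrm E\left[\pi\,\frac{u(Y_1)-u(z)}{u(z)\sin t_1}-\frac{\pi^2}4N_1N_2\log|2\sin(\varphi_1-\varphi_2)|\right].\tag{8}$$
This also shows continuity and homogeneity.

*The rule (5).* Its second term is, up to a constant, the log score for the sign of $z$ given its axis. That term is strictly proper for the conditional distribution, while the first term is strictly proper for $\bar f$. The second term is invariant with $c_T=0$, because projective maps commute with $z\mapsto-z$. By (8), the rule uses the points $\pm z,\pm Y_1,\pm Y_2$. ∎

**Remark 1.** Taking $f=1$ in (4) gives $S(z,J_T)=-\log J_T(z)$. The Jacobians of the two groups are the spherical Cauchy and the angular central Gaussian densities. On these families, $S_M$ and $S_P$ respectively return exactly the maximum likelihood estimator.

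**Remark 2.** The random variable in (8) has finite variance. The importance sampling estimate of $S_M$ is bounded if $Y_1$ has density proportional to $\|z-y\|^{1-p}$. Invariance holds for the exact scores, and only in expectation for these estimates.

## 4. Uniqueness and the number of points

We first show that locality must be given up. The lemma applies in particular to the Hyvärinen rule and to every continuous rule in the class of Takasu et al. (2018).

**Lemma 2.** *Let $S$ be a continuous homogeneous rule, axial or not, that is Möbius invariant or projectively invariant. Suppose that $S(z,f)=S(z,g)$ whenever $f=g$ near $z$. Then $S(z,f)$ does not depend on $f$.*

**Proof.** In stereographic or affine coordinates centered at $z$, the group contains $T_r:x\mapsto rx$. As $r\to0$, the function $T_r^*f/\{r^pf(z)\}$ converges smoothly near $z$ to a positive limit that does not depend on $f$. Join it to the constant $1$ with a fixed cutoff function. Homogeneity and continuity then give $S(z,T_r^*f)-S(z,T_r^*g)\to0$. By invariance, this difference equals $S(z,f)-S(z,g)$. ∎

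The next theorem allows derivatives of any finite order at both points.

**Theorem 3.** *Let $S$ be a continuous, homogeneous, proper, smooth two-point rule.*

*(a) If $S$ is Möbius invariant on $\mathbb S^p$, $p\ge1$, then $S(z,f)=aS_M(z,f)+b(z)$ for a constant $a\ge0$ and a function $b$.*

*(b) If $S$ is axial and projectively invariant, and $p\ge2$, then $S(z,f)$ does not depend on $f$.*

**Proof.** If $q$ vanishes near $z$, integration by parts gives
$$\frac d{dt}S(z,f+tq)\Big|_{t=0}=\int K_f(z,y)q(y)\,d\mu(y),$$
where $K_f(z,y)$ is a smooth function of finite jets of $f$ at the distinct points $z$ and $y$. Homogeneity and invariance give
$$K_{\lambda f}=K_f/\lambda,\qquad K_{T^*f}(z,y)=K_f(Tz,Ty).\tag{9}$$
By Lemma 2, two such rules with the same kernel $K$ differ by a function of $z$.

(b) Since $p\ge2$, there is an affine chart in which both $z$ and $y$ lie on the hyperplane $x_p=0$. Let $F$ be the Lebesgue density of $f\,d\mu$ in this chart. Let $\chi(r)$ be the kernel at $(z,y)$, evaluated on the jets corresponding to $F(x_1,\dots,x_{p-1},rx_p)$. Then $\chi$ is smooth on $\mathbb R$. Applying (9) to the map $x_p\mapsto rx_p$ gives $\chi(r)=|r|K_f(z,y)$ for $r\ne0$. Hence $K_f(z,y)=0$.

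(a) Arrange that $S(\cdot,1)=0$. This does not affect score differences, and it gives $H\le0$.

*Step 1: oscillations have at most a logarithmic effect.* Let $r$ run through $2^{-n}$, $n\geq1$. Call a family of functions *admissible* if its derivatives of order $i$ are $O(r^{-i})$ for each $i\ge0$. We claim that
$$\int h_r\,S(\cdot,f_r)\,d\mu=O(\log(1/r))\tag{10}$$
whenever $f_r$ and $h_r$ are admissible and $f_r\ge\delta>0$.

Fix a stereographic chart, its dilations $T_r$, and a smooth probability density $\chi$ with compact support in the chart. For $R\in O(p+1)$, put $W=RT_r$ and
$$g_{R,r}=\delta+(f_r\circ W-\delta)\chi.$$
The Haar average over $R$ of $W_*g$ is the constant $\int g\,d\mu$ for any fixed $g$. Hence $f_r=\int W_*g_{R,r}\,dR$, and propriety gives $H(f_r)\ge\inf_RH(W_*g_{R,r})$.

The functions $g_{R,r}$ are at least $\delta$ and are bounded in every $C^i$ norm. They therefore lie in a compact subset of $\mathcal F$, on which $H$ is bounded. By (3), $\sup|c_W|\le n\sup|c_{T_{1/2}}|$, and so $H(f_r)\ge-Cn$. The same bound holds for $f_r\pm\epsilon h_r$ with a small fixed $\epsilon>0$. Now (10) follows from
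$$\pm\epsilon\int h_rS(\cdot,f_r)\,d\mu\ge H(f_r\pm\epsilon h_r)-H(f_r).$$

*Step 2: the kernel involves no derivatives.* Fix $f$, and fix $q$ with small support and $f+q>0$. Let $\Omega$ be a small open set away from that support, with coordinates $x$ in which $\mu$ is Lebesgue measure. For $z\in\Omega$ and $g$ equal to $f$ near $\operatorname{supp}q$, the difference
$$E(z,g)=S(z,g+q)-S(z,g)$$
is a smooth function of $j^kg(z)$. Take $k$ minimal, and suppose that $k\ge1$.

Write $E_\alpha=\partial E/\partial(\partial^\alpha g)$ and $\sigma_i(\xi)=\sum_{|\alpha|=i}E_\alpha\xi^\alpha$. By (2), $E$ is the gradient of $H(g+q)-H(g)$, so the operator $\sum E_\alpha\partial^\alpha$ is formally self-adjoint. Comparing terms of orders $k$ and $k-1$ with those of the adjoint shows that $k$ is even and that
$$2\sigma_{k-1}=\sum_i\frac{d}{dx_i}\frac{\partial\sigma_k}{\partial\xi_i}.$$
Adding $\{\xi^\top(x-x_0)\}^{k+1}/(k+1)!$ to $g$ near $x_0$ leaves the left side unchanged at $x_0$. It adds $k\sum_{|\alpha|=|\beta|=k}E_{\alpha\beta}\xi^\alpha\xi^\beta$ to the right side, so this sum vanishes. Thus $E$ is affine along every line of jets with direction $(\xi^\alpha)_{|\alpha|=k}$. (This feature of variational operators is familiar; see Anderson and Duchamp, 1980.)

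For $\chi\in C_c^\infty(\Omega)$, take $h_r=\chi\cos(\xi^\top x/r)$ and $g_r=g+r^{k-1/2}h_r$. Up to $O(r^{1/2})$, the $k$-jet of $g_r$ is that of $g$ displaced by $(-1)^{k/2}r^{-1/2}h_r$ along such a line. Therefore
$$\int h_rE(\cdot,g_r)\,d\mu=(-1)^{k/2}r^{-1/2}\left\{\frac12\int\chi^2\sigma_k(\xi)\,d\mu+o(1)\right\},$$
with $\sigma_k$ evaluated at $g$. By (10), applied to $g_r$ and $g_r+q$, the left side is $O(\log(1/r))$. As $\chi$, $\xi$ and $g$ are arbitrary, $\sigma_k\equiv0$, which contradicts the minimality of $k$.

Hence $k=0$ for all $f$ and $q$, and $K_f(z,y)$ involves no derivatives at $z$. By (2), $K_f$ represents the mixed second derivative of $H$, so it is symmetric in $z$ and $y$. It therefore involves no derivatives at $y$ either.

*Step 3: identification.* We may now write
$$K_f(z,y)=\frac{A(z,y,f(z),f(y))}{\sqrt{f(z)f(y)}\,\|z-y\|^p}.$$
By (1) and (9),
$$A(z,y,\lambda\alpha,\lambda\beta)=A(z,y,\alpha,\beta),\qquad A(z,y,\alpha J_T(z),\beta J_T(y))=A(Tz,Ty,\alpha,\beta).$$
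For every $\lambda>0$, some Möbius map fixes $z$ and $y$ and has $J_T(z)=\lambda$ and $J_T(y)=1/\lambda$. So $A$ does not depend on $(\alpha,\beta)$. The group is transitive on pairs of distinct points, so $A$ is constant. Thus $K$ is a multiple of the kernel of $S_M$, and propriety forces the multiple to be nonnegative. ∎

## 5. Other invariance groups

The strictly proper rule $\int\sqrt{f(y)/f(z)}\,d\mu(y)$ is invariant under all diffeomorphisms that preserve $\mu$. Once $\mu$ is moved, only our two groups remain. For related work on groups containing the rotations, see Kwakkel and Tal (2013) and DeTurck (2026).

**Theorem 4.** *Let $p\ge2$, and let $S$ be a continuous, homogeneous, strictly proper $m$-point rule on $\mathbb S^p$. Let $G$ be the group of all $C^\infty$ diffeomorphisms under which $S$ is invariant. If $G$ contains $O(p+1)$ and does not preserve $\mu$, then $G$ is the Möbius group or the projective group. For $p=2$, both occur.*

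**Proof.** Arrange that $S(\cdot,1)=0$. By (2) and (3), $T\in G$ if and only if $H(T_*f)-H(f)$ is additive in $f$. Let $\mathfrak g$ be the closed linear space of smooth vector fields $X$ for which $\int S(\cdot,f)\operatorname{div}(fX)\,d\mu$ is additive in $f$. By (2), flows of time-dependent fields in $\mathfrak g$ lie in $G$, and any field whose flow lies in $G$ belongs to $\mathfrak g$. So $\mathfrak g$ is $G$-invariant, and hence is a Lie algebra.

It contains the rotation fields $\mathfrak o$. It also contains a field with nonzero divergence: if $T\in G$ moves $\mu$, then $T\,SO(p+1)\,T^{-1}$ does not preserve $\mu$.

Let $\mathcal H_l$ be the spherical harmonics of degree $l\geq1$, with eigenvalue $\lambda_l=l(l+p-1)$, and let $\nabla$ be the spherical gradient. The restriction of $\mathcal H_l$ to $O(p)$ contains the standard representation once. By Frobenius reciprocity, $\nabla\mathcal H_l$ is the only copy of $\mathcal H_l$ among vector fields. Thus, if the divergence of some $X\in\mathfrak g$ has a component of degree $l$, isotypic projection gives $\nabla\mathcal H_l\subset\mathfrak g$. Let $\mathcal L\ne\emptyset$ be the set of these degrees.

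*Case 1: $\mathcal L=\{l\}$.* Let $Y\in\mathfrak g$ be divergence-free. Since $\operatorname{div}[Y,\nabla\phi]=-\lambda_lY\phi$ for $\phi\in\mathcal H_l$, the flow of $Y$ acts orthogonally on $\mathcal H_l$. It therefore preserves $\sum_i d\phi_i^2$ for an orthonormal basis $(\phi_i)$, and this is a multiple of the round metric. Hence $\mathfrak g=\mathfrak o\oplus\nabla\mathcal H_l$.

Put $\zeta=z_1+iz_2$. The bracket $[\nabla\zeta^l,\nabla(\zeta^{l-1}z_3)]$ is divergence-free, so it is a complex rotation field and has linear components. A direct computation shows that its third component is $-l(l-2)\zeta^{2l-1}$. So $l=1$ or $l=2$, and $\mathfrak g$ is the Möbius or the projective Lie algebra.

Let $G_0$ be the corresponding connected group. Every $T\in G$ normalizes $G_0$. By the conjugacy of maximal compact subgroups, some element of $G_0T$ normalizes $SO(p+1)$. That element preserves the invariant metric, so it is orthogonal. Hence $G=G_0\,O(p+1)$, as claimed.

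*Case 2: $\mathcal L$ contains $l>j$.* We derive a contradiction. For $\phi\in\mathcal H_l$ and $\psi\in\mathcal H_j$, the degree-$n$ component of $\operatorname{div}[\nabla\phi,\nabla\psi]$ is
$$\tfrac12(\lambda_l-\lambda_j)(\lambda_l+\lambda_j-\lambda_n)\,(\phi\psi)_n.$$
For zonal harmonics with a common pole, $(\phi\psi)_n\ne0$ when $n=l-j,l-j+2,\dots,l+j$ (Askey, 1975, Lecture 5). The scalar factor is nonzero if $n\le l$ or $n=l+j$. So $\mathcal L$ is closed under sums and positive differences of distinct elements, and we may assume $j\ge2$. Then $\mathcal L$ contains $l-j$ and $l-j+2$, hence $2$, and hence every positive even number.

Consequently, for every even $\phi$, the algebra $\mathfrak g$ contains $\nabla\phi$ and $[\nabla\phi,\nabla(\phi^2/2)]=\|\nabla\phi\|^2\nabla\phi$. If $\mathfrak g$ omitted the lift of some vector field on $\mathbb P^p$, isotypic decomposition would give a nonzero smooth field $W$ on $\mathbb P^p$ orthogonal in $L^2$ to all these brackets. In a chart, take $\phi=r\chi(x)w(\xi^\top x/r)$, where $\chi$ is a cutoff and $w$ is periodic with $(w')^3$ of nonzero mean. Letting $r\to0$ gives $\int\chi^3\|\xi\|^2\xi(W)\,d\mu=0$, so $W=0$. Hence the restriction of $S$ to even densities is an axial rule invariant under every diffeomorphism of $\mathbb P^p$ isotopic to the identity.

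Fix $z\in\mathbb P^p$. The identity component of the group of compactly supported diffeomorphisms of $\mathbb P^p\setminus\{z\}$ is perfect (Thurston, 1974). By (3), $T\mapsto c_T(z)$ is a homomorphism on it, and so vanishes. Two densities of equal mass that agree near $z$ differ by the divergence of a field vanishing near $z$. By the flow construction of Moser (1965), an element of this group carries one to the other. Thus, among $g$ that agree near $z$ with a fixed $f$,
$$S(z,g)=\Psi\Big(\int g\,d\mu\Big)$$
for a continuous function $\Psi$ on $(0,\infty)$.

The $m$th differences of $\Psi$ vanish, as noted after Definition 2, so $\Psi$ is a polynomial. Choose coordinates centered at $z$ in which $f\,d\mu$ is Lebesgue measure, and choose $T$ isotopic to the identity with $Tx=x/2$ near $z$. Then $2^pT^*g$ also agrees with $f$ near $z$, so $\Psi(2^pM)-\Psi(M)=c_T(z)$ for all $M>0$. A polynomial with this property is constant. By Lemma 2, $S$ does not distinguish even densities, which contradicts strict propriety.

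Finally, neither of the two groups contains the other, so for $p=2$ they are attained by $S_M$ and by (5). ∎

## 6. Conclusion

Orthogonal invariance can be enlarged without bringing back the normalizing constant, at the cost of locality. One extra point suffices for Möbius invariance on any sphere, and two extra axes suffice for projective invariance on $\mathbb S^2$. We do not know whether a strictly proper, homogeneous, projectively invariant $m$-point rule exists for $p\ge3$. We have not studied efficiency outside the two families of Remark 1.
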